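\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6.25in, 9.25in]}{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,mathtools}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\hh}{\widehat h_\lambda}
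\newcommand{\hJ}{\widehat h_{\lambda,\calJ}}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\Ph}{\widehat\Phi_\lambda}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\best}{\mathrm{best}}

\title{Sharp Nystr\"om Bounds for Linear Operator Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel collocation for linear operator equations can be accelerated by keeping only a subset of the operator-induced representers. Filipovic and Tissot-Daguette bounded the expected loss in the objective by $O(1/(\lambda^2r))$, where $\lambda$ is the regularization parameter and $r$ is the number of uniformly sampled representers. We determine the worst case of this loss. Uniform subsampling costs no more than an explicit ridge penalty on the coefficients. Once $\lambda r$ exceeds an explicit threshold, the penalty is the smallest possible one at every finite sample size. We also find the exact asymptotic worst-case loss, uniformly in $\lambda>0$, both for uniform subsampling and for the best data-dependent subset. For one equation with unit weight and representers of norm at most $\kappa$, the two agree if and only if $\lambda r\ge2\kappa^2$. The proofs combine a dual variance inequality, harmonic analysis on subsets of fixed size, and an exactly solvable family of examples.
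\end{abstract}

{\small
\noindent\textbf{Keywords.} Nystr\"om approximation, kernel collocation, sampling without replacement, sharp constants, minimax optimality.}
\vspace{3mm}

{\small
\noindent\textbf{MSC Codes.} 65J10, 65N35, 46E22, 68W20.}

\section{Introduction}\label{sec:intro}

Consider an unknown real function $u$ on a set $\calS$ that is subject to the linear equations
\begin{equation}\label{eq:system}
\calA_mu=f_m\quad\text{on }\calX_m,\qquad m=1,\ldots,M.
\end{equation}
The $\calA_m$ may be differential, boundary, or integral operators. Filipovic and Tissot-Daguette~\cite{FTD} treat \eqref{eq:system} by regularized least squares in a reproducing kernel Hilbert space (RKHS) $\calH$. Equation $m$ receives a weight $w_m$ and $n_m$ collocation points. Each point contributes one trial function, its representer, whose norm is at most $\kappa_m$. Their Nystr\"om approximation keeps $r_m$ of these trial functions, and $r=\sum_mr_m$ in total. The resulting increase $\Delta$ of the optimal value is called the objective gap.

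Write $a_m\coloneqq w_m\kappa_m^2$, and let $R_m$ be the weighted residual of the full solution in equation $m$. For uniform subsampling, \cite[Proposition~3.10 and Corollary~3.11]{FTD} give
\begin{equation}\label{eq:old}
\E[\Delta]\le\frac1{\lambda^2}\sum_{m=1}^M\frac{n_m-r_m}{r_m(n_m-1)}\,a_m\Big(\lambda+\sum_{m'=1}^Ma_{m'}\Big)R_m^2,
\end{equation}
where $\lambda>0$ is the regularization parameter. For balanced sample sizes, this is $O(1/(\lambda^2r))$. It is $O(\|u\|_\calH^2/(\lambda r))$ if \eqref{eq:system} has a solution $u\in\calH$. The authors point out that the bound is conservative. We ask for the best possible bound, and for how much a better choice of the subset can gain.

\paragraph{Contributions.}
First, we show that the factor $\lambda+\sum_{m'}a_{m'}$ in \eqref{eq:old} can be replaced by
\[
\max\{\lambda,4\theta\}+\frac{a_m}{n_m-1},\qquad\text{where}\quad\theta=\max_m\frac{a_m}{r_m-1}.
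\]
This is a special case of an oracle inequality (Theorem~\ref{thm:upper}). It implies that the expected reduced objective is at most $1+\theta/\lambda$ times the optimal one. Both rates above thus improve by a factor $\lambda$.

Second, we prove matching lower bounds (Theorem~\ref{thm:lower}). For $\lambda\ge4\theta$, none of the constants in the oracle inequality can be decreased, whatever the values of $n_m$ and $r_m$. For balanced sample sizes and any $\lambda>0$, no rule for selecting the subset improves the worst case by more than an absolute factor.

Third, we compute the worst case exactly in the balanced regime $1\ll r_m\ll n_m$, uniformly in $\lambda$ (Theorem~\ref{thm:exact}). For $M=1$, the best constant $C$ in the bound $\E[\Delta]\le CR_1^2/\lambda^2$ satisfies
\[
C\sim\sup_{t>0}\frac{t(t+\lambda)}{e^{rt/a_1}-1}.
\]
We also compute the constant for the best subset. The two constants coincide precisely when $\lambda r\ge2a_1$.

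\paragraph{Related literature.}
The proof of \eqref{eq:old} uses a reweighted subsample as a competitor, as in Maurey's empirical method \cite{Pisier}. For kernel ridge regression, the Nystr\"om method was analyzed by Bach~\cite{Bach}, Alaoui and Mahoney~\cite{AM}, and Rudi et al.~\cite{RCR}. See Della Vecchia et al.~\cite{DDMR} and Wang and Wang~\cite{WW} for later developments. These works rely on matrix concentration and take advantage of spectral decay. When only boundedness of the kernel is assumed, they require $r$ to exceed $\kappa^2/\lambda$ by a logarithmic factor.

Ridge regression on the subsample alone provides another competitor. Zhang~\cite{Zhang} and Mourtada and Rosasco~\cite{MR} prove leave-one-out bounds for it, with a factor $(1+\kappa^2/(\lambda r))^2$. For one equation and independent draws, their method already yields the order $1/(\lambda r)$ without logarithms. We therefore do not claim this order as new. What is new here is the optimal constant at finite sample sizes, the exact asymptotics for all $\lambda$, and the threshold for the optimality of uniform subsampling. The closest sharp results that we know are those of Epperly and Webber~\cite{EW}. They obtain minimax constants for sketched least squares and for the trace error of Nystr\"om approximations. Their upper bounds concern rotation-invariant sketches and do not cover subsampling.

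Several of our tools are classical. For harmonic analysis on subsets of fixed size, see Filmus~\cite{Filmus}. For Walsh expansions and noise operators, see O'Donnell~\cite{OD}. Our upper bound for the best subset uses the expected projection of a determinantal sample, which is known; see Derezi\'nski et al.~\cite{DKM}. The comparison of independent sampling with this quantity is in the spirit of the domination results of Lyons and Steif~\cite{LS}. Regular simplices are familiar extremal configurations for Maurey's method \cite{Tinarrage}, and hard instances with two distinct eigenvalues are also used in \cite{EW}.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the notation and gives a dual criterion for bounding the gap. Section~\ref{sec:main} states the three main theorems. Section~\ref{sec:examples} constructs the examples behind the lower bounds, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in Appendix~\ref{app:proofs}.

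\section{Preliminaries}\label{sec:prelim}

Let $\calH$ be an RKHS on $\calS$, with inner product $(\cdot,\cdot)_\calH$. As in \cite{FTD}, we assume that each functional $h\mapsto\calA_mh(x)$ is continuous on $\calH$, and we denote its Riesz representer by $k_x^{\calA_m}$. We also assume that $\|k_x^{\calA_m}\|_\calH\le\kappa_m$ for all $x\in\calX_m$, with given constants $\kappa_m>0$. A scalar added to an operator stands for that multiple of the identity.

\subsection{Empirical Problem and Objective Gap}

The collocation points $x_i\in\calX_m$ of equation $m$ are indexed by a block $\calI_m$ of size $n_m$. The blocks are disjoint, and their union $\calI$ has size $N$. It is convenient to absorb the weights $w_m>0$ into the data. For $i\in\calI_m$, set
\[
\varphi_i\coloneqq\sqrt{\frac{w_m}{n_m}}\,k_{x_i}^{\calA_m},\qquad y_i\coloneqq\sqrt{\frac{w_m}{n_m}}\,f_m(x_i),\qquad\text{so that}\qquad\|\varphi_i\|_\calH^2\le\frac{a_m}{n_m}.
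\]
The empirical objective of \cite{FTD} then reads
\[
\Ph(h)=\sum_{i\in\calI}\big((\varphi_i,h)_\calH-y_i\big)^2+\lambda\|h\|_\calH^2.
\]
For $\alpha\in\R^\calI$, write $h_\alpha\coloneqq\sum_i\alpha_i\varphi_i$, and let $\alpha_{(m)}$ be the restriction of $\alpha$ to $\calI_m$. Let $K$ be the Gram matrix of the $\varphi_i$. The minimizer of $\Ph$ is the \emph{kernel solution} $\hh=h_{\ha}$, where $\ha=(K+\lambda)^{-1}y$. Its residual vector is $y-K\ha=\lambda\ha$. Hence
\begin{equation}\label{eq:residuals}
R_m=\lambda\|\ha_{(m)}\|_2,\qquad R_N^2\coloneqq\sum_{m=1}^MR_m^2=\lambda^2\|\ha\|_2^2,\qquad\Ph(\hh)=\lambda\,\ha^\top(K+\lambda)\ha.
\end{equation}
Define $T_mh\coloneqq\sum_{i\in\calI_m}(\varphi_i,h)_\calH\,\varphi_i$ and $T\coloneqq\sum_mT_m$. We use the pair of dual norms
\[
\|h\|_{T,\lambda}^2\coloneqq(h,(T+\lambda)h)_\calH,\qquad\|h\|_*^2\coloneqq(h,(T+\lambda)^{-1}h)_\calH.
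\]
For $\calJ\subseteq\calI$, the \emph{reduced solution} $\hJ$ minimizes $\Ph$ over $\calH_\calJ\coloneqq\operatorname{span}\{\varphi_i:i\in\calJ\}$. Completing the square gives $\Ph(h)-\Ph(\hh)=\|h-\hh\|_{T,\lambda}^2$. As observed in \cite[Proposition~3.9]{FTD}, the \emph{objective gap} is therefore a squared distance,
\begin{equation}\label{eq:gap}
\Delta(\calJ)\coloneqq\Ph(\hJ)-\Ph(\hh)=\min_{h\in\calH_\calJ}\|h-\hh\|_{T,\lambda}^2.
\end{equation}
In particular, it does not increase when $\calJ$ is enlarged.

\subsection{A Dual Criterion}

We will compare the gap with the cost of a ridge penalty on the coefficients,
\[
B(\gamma)\coloneqq\min_{\alpha\in\R^\calI}\big\{\|h_\alpha-\hh\|_{T,\lambda}^2+\gamma\|\alpha\|_2^2\big\},\qquad\gamma>0.
\]
The function $B$ is nondecreasing, and $B(c\gamma)\le cB(\gamma)$ for $c\ge1$.

\begin{lemma}\label{lem:B}
Let $G\coloneqq K(K+\lambda)$. Then $B(\gamma)=\gamma\,\ha^\top G(G+\gamma)^{-1}\ha$, and
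\[
B(\gamma)\le\frac{\gamma R_N^2}{\lambda^2},\qquad B(\gamma)\le\frac{\gamma}{\lambda(\lambda+2\sqrt\gamma)}\,\Ph(\hh).
\]
\end{lemma}

Now let $\calJ$ be a random subset of $\calI$. We call an $\calH$-valued function $v=v(\calJ)$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
(v(\calJ),\varphi_i)_\calH=0\qquad\text{for all }i\in\calJ,
\end{equation}
and we write $\bar v\coloneqq\E[v]$. To bound the gap, it suffices to show that \eqref{eq:admissible} forces $v$ to fluctuate.

\begin{lemma}\label{lem:dual}
Let $\gamma_1,\ldots,\gamma_M>0$. Assume that every admissible $v$ satisfies
\begin{equation}\label{eq:variance}
\E\|v-\bar v\|_*^2\ge\sum_{m=1}^M\frac{(\bar v,T_m\bar v)_\calH}{\gamma_m}.
\end{equation}
Then $\E[\Delta(\calJ)]\le\|h_\alpha-\hh\|_{T,\lambda}^2+\sum_m\gamma_m\|\alpha_{(m)}\|_2^2$ for all $\alpha\in\R^\calI$.
\end{lemma}

\section{Nystr\"om Approximation}\label{sec:main}

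Fix integers $2\le r_m\le n_m$. A \emph{selection} is a set $\calJ\subseteq\calI$ with $|\calJ\cap\calI_m|=r_m$ for all $m$. We write $\E_\calJ$ for the average and $\min_\calJ$ for the minimum over all selections. Thus $\E_\calJ$ refers to the sampling scheme of \cite{FTD}, which is uniform without replacement in each block and independent across blocks.

\subsection{Upper Bounds}

Define
\begin{equation}\label{eq:Gamma}
\theta\coloneqq\max_{1\le m\le M}\frac{a_m}{r_m-1},\qquad
\Gamma_m\coloneqq\frac{n_m-r_m}{r_m(n_m-1)}\,a_m\Big(\max\{\lambda,4\theta\}+\frac{a_m}{n_m-1}\Big).
\end{equation}

\begin{theorem}\label{thm:upper}
For all $\lambda>0$,
\begin{equation}\label{eq:oracle}
\E_\calJ\big[\Ph(\hJ)\big]\le\min_{\alpha\in\R^\calI}\Big\{\Ph(h_\alpha)+\sum_{m=1}^M\Gamma_m\|\alpha_{(m)}\|_2^2\Big\}.
\end{equation}
\end{theorem}

Particular choices of $\alpha$ give bounds in the form of \cite[Corollaries~3.11 and~3.12]{FTD}.

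\begin{corollary}\label{cor:upper}
For all $\lambda>0$,
\begin{equation}\label{eq:new}
\E_\calJ[\Delta(\calJ)]\le\frac1{\lambda^2}\sum_{m=1}^M\Gamma_mR_m^2
\qquad\text{and}\qquad
\E_\calJ[\Delta(\calJ)]\le\frac\theta\lambda\,\Ph(\hh).
\end{equation}
In particular, $\E_\calJ[\Delta(\calJ)]\le(\theta/\lambda)\,\Ph(0)$. If $u\in\calH$ solves \eqref{eq:system}, then $\E_\calJ[\Delta(\calJ)]\le\theta\|u\|_\calH^2$.
\end{corollary}

If all $r_m\ge6$, then $4\theta+a_m/(n_m-1)\le\max_{m'}a_{m'}$, so the first bound in \eqref{eq:new} implies \eqref{eq:old}. For balanced sample sizes and fixed $M$ and $a_m$, it is smaller by a factor of order $\lambda+1/r$ when $\lambda\le1$. The last bound of the corollary does not depend on $\lambda$. This is relevant because the experiments in \cite{FTD} use $\lambda\le10^{-6}$.

\subsection{Lower Bounds}

We call the parameters \emph{balanced} if $n_m=n$, $r_m=r_0<n$, and $a_m=a$ for all $m$. Then $r=Mr_0$, and the $\Gamma_m$ have a common value $\Gamma$. We set $\tau\coloneqq a/r_0$ and define the worst-case constants
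\[
C^\unif\coloneqq\sup\frac{\lambda^2\,\E_\calJ[\Delta(\calJ)]}{R_N^2},\qquad
C^\best\coloneqq\sup\frac{\lambda^2\min_\calJ\Delta(\calJ)}{R_N^2}.
\]
The suprema run over all \emph{instances} with the given parameters, that is, over all kernels, operators, collocation points, and data $y\ne0$. In $C^\best$, the selection may depend on the whole instance.

\begin{theorem}\label{thm:lower}
The following hold:
\begin{enumerate}
\item[(i)] Let $\lambda\ge4\theta$, and let $m$ be such that $r_m<n_m$. If $\Gamma_m$ is replaced by any smaller number, then \eqref{eq:oracle} fails for some instance. It fails even with $\min_\calJ$ in place of $\E_\calJ$.
\item[(ii)] For balanced parameters and all $\lambda>0$, we have $\Gamma/1152\le C^\best\le C^\unif\le\Gamma$. If $\lambda\ge4\theta$, then
\[
\Big(1-\frac3{\sqrt r}\Big)\Gamma\le C^\best\le C^\unif\le\Gamma.
\]
\item[(iii)] For balanced parameters with $n\ge2r_0$, there is an instance with
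\[
\min_\calJ\Delta(\calJ)\ge\frac{\tau}{2\tau+16\lambda}\,\Ph(0).
\]
If also $\lambda\le a$, there is an instance with a solution $u\in\calH$ and $\min_\calJ\Delta(\calJ)\ge\tau\|u\|_\calH^2/720$.
\end{enumerate}
\end{theorem}

By (iii), the rates $\min\{1,1/(\lambda r)\}$ and $\|u\|_\calH^2/r$ cannot be improved by any selection rule. We have not optimized the numerical factors $1152$ and $720$.

\subsection{Exact Asymptotics}

The next result gives the exact constants also for $\lambda<4\theta$. To show that it does not hinge on the normalization by $R_N^2$, we treat the worst-case relative gaps as well,
\[
\rho^\unif\coloneqq\sup\frac{\E_\calJ[\Delta(\calJ)]}{\Ph(\hh)},\qquad
\rho^\best\coloneqq\sup\frac{\min_\calJ\Delta(\calJ)}{\Ph(\hh)}.
\]
For $\ell\ge0$, define
\[
\Psi^\unif(\ell)\coloneqq\sup_{z>0}\frac{z(z+\ell)}{e^z-1},\qquad
\Psi^\best(\ell)\coloneqq\sup_{0<z<1}(1-z)(z+\ell)=
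\begin{cases}(1+\ell)^2/4,&\ell\le1,\\ \ell,&\ell\ge1.\end{cases}
\]
Both functions are positive, nondecreasing, and $1$-Lipschitz.

\begin{theorem}\label{thm:exact}
Consider balanced parameters with fixed $M$ and $a$, and write $\ell\coloneqq\lambda/\tau=\lambda r_0/a$. Let $r_0\to\infty$ and $n/r_0\to\infty$. Then, for $\bullet\in\{\unif,\best\}$ and uniformly in $\lambda>0$,
\[
C^\bullet=(1+o(1))\,\tau^2\,\Psi^\bullet(\ell),\qquad
\rho^\bullet=(1+o(1))\,\frac{\Psi^\bullet(\ell)}{\ell\big(\ell+2\sqrt{\Psi^\bullet(\ell)}\big)}.
\]
Moreover, $\Psi^\unif(\ell)=\Psi^\best(\ell)=\ell$ for $\ell\ge2$, and $\Psi^\unif(\ell)>\Psi^\best(\ell)$ for $\ell<2$.
\end{theorem}

For fixed $\ell$, uniform subsampling is thus asymptotically minimax optimal among all selection rules if and only if $\lambda r_0\ge2a$. This holds for both normalizations. Below the threshold, it loses a constant factor. For instance, $\Psi^\unif(0)\approx0.6476$, while $\Psi^\best(0)=1/4$. The theorem also shows that the factor $\theta/\lambda$ in \eqref{eq:new} is asymptotically exact as $\ell\to\infty$.

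\section{Extremal Examples}\label{sec:examples}

All our lower bounds come from one family. Its representers share a small common component, and the solution points in this common direction.

\begin{example}\label{ex:simplex}
Consider balanced parameters, an integer $2\le D\le n$, and $0<\varepsilon<1$. In each block, choose $D$ disjoint \emph{clusters} of size $b\coloneqq\lfloor n/D\rfloor$. Set $a'\coloneqq abD/n\in[a/2,a]$. For each $m$, let $u_{m,1},\ldots,u_{m,D}$ be unit vectors with pairwise inner products $-1/(D-1)$. They form a regular simplex and sum to zero. Place these $M$ simplices in mutually orthogonal subspaces, and let $u$ be a unit vector orthogonal to all of them. Define
\[
\varphi_i\coloneqq\sqrt{\frac an}\,\big(\sqrt\varepsilon\,u+\sqrt{1-\varepsilon}\,u_{m,c}\big)\qquad\text{if $i$ lies in cluster $c$ of block $m$},
\]
and $\varphi_i\coloneqq0$ if $i$ lies in no cluster. Let $y_i\coloneqq(\varphi_i,u)$.

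This is an instance of \eqref{eq:system}. Take $\calS=\calI$ and $\calX_m=\calI_m$, let $\calA_m$ be the restriction to $\calX_m$, and use the kernel $k(i,i')=n(w_mw_{m'})^{-1/2}(\varphi_i,\varphi_{i'})$ for $i\in\calI_m$ and $i'\in\calI_{m'}$. Its RKHS is isometric to the span of the $\varphi_i$. This span contains $u$, and $u$ solves the system.
\end{example}

In this example the gap can be computed for every subset. Write
\[
t_0\coloneqq M\varepsilon a',\qquad t_1\coloneqq\frac{(1-\varepsilon)a'}{D-1},\qquad g_0\coloneqq t_0(t_0+\lambda).
\]

\begin{proposition}\label{prop:simplex}
In Example~\ref{ex:simplex},
\[
\hh=\frac{t_0}{t_0+\lambda}\,u,\qquad\Ph(0)=t_0,\qquad\Ph(\hh)=\frac{\lambda t_0}{t_0+\lambda},\qquad R_N^2=\frac{\lambda^2t_0}{(t_0+\lambda)^2}.
\]
Suppose that $\calJ$ meets $\nu_m$ clusters of block $m$, and set
\begin{equation}\label{eq:gammaJ}
\gamma_\calJ\coloneqq t_1(t_1+\lambda)\Big(\frac1M\sum_{m=1}^M\frac{\nu_m}{D-\nu_m}\Big)^{-1}\in[0,\infty],
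\end{equation}
with the conventions $1/0=\infty$ and $1/\infty=0$. Then
\begin{equation}\label{eq:exactgap}
\begin{gathered}
\Delta(\calJ)=\frac{t_0^2}{t_0+\lambda}\Big(1+\frac{g_0}{\gamma_\calJ}\Big)^{-1},\\
\frac{\lambda^2\Delta(\calJ)}{R_N^2}=\Big(\frac1{g_0}+\frac1{\gamma_\calJ}\Big)^{-1},\qquad
\frac{\lambda\Delta(\calJ)}{\Ph(\hh)}=\Big(\frac1{t_0}+\frac{t_0+\lambda}{\gamma_\calJ}\Big)^{-1}.
\end{gathered}
\end{equation}
\end{proposition}

The formula explains the threshold in Theorem~\ref{thm:exact}. For $D=n$, all selections have the same gap. This is asymptotically the worst case when $\ell\ge2$. For $\ell<2$, the worst case for uniform subsampling has $D$ proportional to $r_0$. A uniform sample then wastes part of its budget on repeated visits to the same cluster.

\section{Conclusion}\label{sec:conclusion}

We determined how large the objective gap of the Nystr\"om approximation can be when the representers are bounded. For $\lambda\ge4\theta$, the oracle inequality \eqref{eq:oracle} has optimal constants at every sample size. For smaller $\lambda$, we know the worst case exactly in the limit of Theorem~\ref{thm:exact}, and up to an absolute factor at finite balanced sample sizes. Its exact finite-sample value in this range remains open. Our optimality statements concern the worst case. On a given instance, for example one with fast spectral decay, the gap can be much smaller, and the data-dependent bounds in \cite{FTD,Bach,RCR} remain useful.

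\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:B}]
We have $\|h_\alpha-\hh\|_{T,\lambda}^2=(\alpha-\ha)^\top G(\alpha-\ha)$. The minimum defining $B(\gamma)$ is thus attained at $\alpha=(G+\gamma)^{-1}G\ha$, which gives the formula. For $t\ge0$,
\[
\frac{\gamma\,t(t+\lambda)}{t(t+\lambda)+\gamma}\le\min\Big\{\gamma,\ \frac{\gamma(t+\lambda)}{\lambda+2\sqrt\gamma}\Big\},
\]
because $t^2+\gamma\ge2t\sqrt\gamma$. Apply this to the eigenvalues of $K$ and use \eqref{eq:residuals}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $v\coloneqq(T+\lambda)(\hh-\hJ)$. By \eqref{eq:gap}, $\hJ$ is the orthogonal projection of $\hh$ onto $\calH_\calJ$ in the norm $\|\cdot\|_{T,\lambda}$. Hence $v$ is admissible, and $\Delta(\calJ)=\|v\|_*^2=(v,\hh)_\calH$. It follows that
\begin{align*}
\E[\Delta(\calJ)]&=2(\bar v,\hh)_\calH-\E\|v\|_*^2\\
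&=\Big[2(\bar v,\hh-h_\alpha)_\calH-\|\bar v\|_*^2\Big]+\Big[2\sum_{i\in\calI}\alpha_i(\bar v,\varphi_i)_\calH-\E\|v-\bar v\|_*^2\Big].
\end{align*}
The first bracket is at most $\|\hh-h_\alpha\|_{T,\lambda}^2$. For $i\in\calI_m$, we have $2\alpha_i(\bar v,\varphi_i)_\calH\le\gamma_m\alpha_i^2+(\bar v,\varphi_i)_\calH^2/\gamma_m$. By \eqref{eq:variance}, the second bracket is therefore at most $\sum_m\gamma_m\|\alpha_{(m)}\|_2^2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

The first two lemmas concern a single block, and we drop the index $m$. Let $n\ge2$ and $1\le r\le n$. Let $\Omega$ be the family of all subsets $J\subseteq\{1,\ldots,n\}$ of size $r$, with the uniform probability measure. Write $\xi_i(J)\coloneqq\mathbf 1_{\{i\in J\}}$ and $\xi_A\coloneqq\prod_{i\in A}\xi_i$. Let $\calP_j$ be the span of the $\xi_A$ with $|A|\le j$, and set $\calP_{-1}\coloneqq\{0\}$. The \emph{level} $V_j$ is the orthogonal complement of $\calP_{j-1}$ in $\calP_j$. The indicator of a point $J_0\in\Omega$ equals both $\xi_{J_0}$ and $\prod_{i\notin J_0}(1-\xi_i)$. Hence
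\[
L^2(\Omega)=V_0\oplus\cdots\oplus V_d,\qquad d\coloneqq\min\{r,n-r\},
\]
and $V_j=\{0\}$ for $j>d$. We write $f^{(j)}$ for the component of $f$ in $V_j$, and $\|\cdot\|$ for the norm of $L^2(\Omega)$. Operators on $L^2(\Omega)$ act on $\calH$-valued functions coordinatewise.

The next lemma rests on standard spectral facts, see \cite{Filmus}. We include a direct proof.

\begin{lemma}\label{lem:slice}
There are orthogonal projections $\Pi_1,\ldots,\Pi_n$ on $L^2(\Omega)$ that preserve each level and satisfy the following for $0\le j\le d$:
\begin{enumerate}
\item[(i)] On $V_j$, we have $\sum_i\Pi_i=c_j$, where $c_j\coloneqq j\,\dfrac{n+2-2j}{n+1-2j}$.
\item[(ii)] If $\xi_if=0$, then $(r-j)\,\|(1-\Pi_i)f^{(j)}\|^2=(n-r-j)\,\|\Pi_if^{(j+1)}\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi_{ii'}$ be the operator induced by the transposition of $i$ and $i'$. It is self-adjoint and preserves each $\calP_j$, hence each $V_j$. Set
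\[
L_i\coloneqq\sum_{i'\ne i}(1-\pi_{ii'}),\qquad L\coloneqq\sum_{i<i'}(1-\pi_{ii'})=\frac12\sum_iL_i.
\]
Let $|A|=j$. If $i\in A$, then $\sum_{i'\notin A}\xi_{i'}=r-j+1-\xi_i$ on the support of $\xi_{A\setminus\{i\}}$. Therefore
\[
L_i\xi_A=
\begin{cases}
(n+1-j)\,\xi_A-(r-j+1)\,\xi_{A\setminus\{i\}},&i\in A,\\[0.3em]
j\,\xi_A-\sum_{i'\in A}\xi_{(A\setminus\{i'\})\cup\{i\}},&i\notin A.
\end{cases}
\]
Moreover, $L\xi_A=\sum_{i\in A}L_i\xi_A$, since only transpositions with exactly one index in $A$ move $\xi_A$. Thus the operators $L-j(n+1-j)$ and $(L_i-j)(L_i-(n+1-j))$ map $\calP_j$ into $\calP_{j-1}$. They also preserve $V_j$, so they vanish on $V_j$. On $V_j$, define
\[
\Pi_i\coloneqq\frac{L_i-j}{n+1-2j}.
\]
This is the orthogonal projection onto the subspace of $V_j$ on which $L_i=n+1-j$. It is zero on $V_0$. Since $\sum_iL_i=2j(n+1-j)$ on $V_j$, we obtain (i).

The operator $L-L_i$ equals $j(n-j)$ on both $(1-\Pi_i)V_j$ and $\Pi_iV_{j+1}$. The numbers $j(n-j)$ are distinct for $0\le j\le d$, because $d\le n/2$. Hence
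\[
g\coloneqq(1-\Pi_i)f^{(j)}+\Pi_if^{(j+1)}
\]
is the image of $f$ under a spectral projection of $L-L_i$. This operator only involves transpositions that fix $i$, so it commutes with multiplication by $\xi_i$. Thus $\xi_if=0$ implies $\xi_ig=0$. It follows that $L_ig(J)=r\,g(J)$ whenever $i\notin J$, and so
\[
r\|g\|^2=\E[g\,L_ig]=j\,\|(1-\Pi_i)f^{(j)}\|^2+(n-j)\,\|\Pi_if^{(j+1)}\|^2.
\]
Rearranging gives (ii).
\end{proof}

Admissibility therefore links each level to the next one.

\begin{lemma}\label{lem:levels}
Let $\varphi_1,\ldots,\varphi_n\in\calH$ satisfy $\|\varphi_i\|_\calH^2\le a/n$. Let $v:\Omega\to\calH$ satisfy $(v(J),\varphi_i)_\calH=0$ for $i\in J$. Set $e_j\coloneqq\E\|v^{(j)}\|_\calH^2$ and $q_j\coloneqq\sum_i\E[(v^{(j)},\varphi_i)_\calH^2]$. Then
\begin{align}
q_0&\le\frac{n-r}{r}\,\frac{a}{n-1}\,e_1,\label{eq:level0}\\
q_1&\le\frac a{n-1}\,e_1+\frac{2a}{r-1}\,e_2\qquad\text{if }r\ge2,\label{eq:level1}\\
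q_j&\le\frac ar\big(2j\,e_j+(j+1)\,e_{j+1}\big)\qquad\text{for all }j\ge0.\label{eq:levelj}
\end{align}
\end{lemma}

\begin{proof}
Since $q_j=0$ for $j>d$, we only consider $0\le j\le d$. The functions $g_i\coloneqq(v,\varphi_i)_\calH$ satisfy $\xi_ig_i=0$. Split $q_j=X_j+Y_j$, where
\[
X_j\coloneqq\sum_i\|(1-\Pi_i)g_i^{(j)}\|^2,\qquad Y_j\coloneqq\sum_i\|\Pi_ig_i^{(j)}\|^2.
\]
We have $\Pi_ig_i^{(j)}=(\Pi_iv^{(j)},\varphi_i)_\calH$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:slice} give
\begin{equation}\label{eq:XY}
Y_j\le\frac an\sum_i\E\|\Pi_iv^{(j)}\|_\calH^2=\frac an\,c_je_j,\qquad(r-j)X_j=(n-r-j)Y_{j+1},
\end{equation}
with $Y_{d+1}=0$. As $c_0=0$ and $c_1=n/(n-1)$, this proves \eqref{eq:level0}.

If $j<d$, then $n-r-j\le n-2j-1$, and so $(n-r-j)c_{j+1}\le(j+1)n$. By \eqref{eq:XY},
\begin{equation}\label{eq:X}
(r-j)X_j\le a(j+1)e_{j+1}.
\end{equation}
This also holds for $j=d$, where the left-hand side is zero. Taking $j=1$ in \eqref{eq:XY} and \eqref{eq:X} proves \eqref{eq:level1}.

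If $1\le j\le d$, then $r-j\le n-2j$, and so $(r-j)c_j\le jn$. Hence $(r-j)Y_j\le aje_j$, which is also true for $j=0$. Finally, $q_j\le ae_j$ by the Cauchy--Schwarz inequality. Inserting these two bounds and \eqref{eq:X} into $rq_j=(r-j)X_j+(r-j)Y_j+jq_j$ proves \eqref{eq:levelj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We verify \eqref{eq:variance}. Set $\mu\coloneqq\max\{\lambda,4\theta\}$ and $\delta_m\coloneqq a_m/(n_m-1)$. Let $v$ be admissible. For a multi-index $\bm j=(j_1,\ldots,j_M)$, let $v_{\bm j}$ be the component of $v$ that has level $j_m$ in block $m$, for every $m$. Only finitely many components are nonzero. We have $v_{\bm0}=\bar v$ and
\begin{equation}\label{eq:parseval}
\E\|v-\bar v\|_*^2=\sum_{\bm j\ne\bm0}\E\|v_{\bm j}\|_*^2.
\end{equation}
Let $\bm1_m$ be the $m$-th unit multi-index and $|\bm j|\coloneqq\sum_mj_m$. Write
\[
e_{\bm j}\coloneqq\E\|v_{\bm j}\|_\calH^2,\qquad q_{\bm j}\coloneqq\sum_{m=1}^M\E(v_{\bm j},T_mv_{\bm j})_\calH,\qquad E_j\coloneqq\sum_{|\bm j|=j}e_{\bm j}.
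\]

Projecting $v$ onto given levels in the blocks other than $m$ preserves \eqref{eq:admissible} for $i\in\calI_m$. We may thus apply Lemma~\ref{lem:levels} in block $m$ and average over the other blocks. From \eqref{eq:level0} we get
\begin{equation}\label{eq:A0}
(\bar v,T_m\bar v)_\calH\le\Gamma_m\,\frac{e_{\bm1_m}}{\mu+\delta_m}.
\end{equation}
From \eqref{eq:level1} in block $m$, and \eqref{eq:levelj} with $j=0$ in the other blocks, we get
\begin{equation}\label{eq:A1}
q_{\bm1_m}\le\delta_me_{\bm1_m}+Z_m,\qquad Z_m\coloneqq2\theta\,e_{2\cdot\bm1_m}+\theta\sum_{m'\ne m}e_{\bm1_m+\bm1_{m'}}.
\end{equation}
Note that $\sum_mZ_m=2\theta E_2$. In general, \eqref{eq:levelj} gives $q_{\bm j}\le2|\bm j|\theta e_{\bm j}+\theta\sum_m(j_m+1)e_{\bm j+\bm1_m}$, and hence
\begin{equation}\label{eq:Aj}
\sum_{|\bm j|=j}q_{\bm j}\le2j\theta E_j+(j+1)\theta E_{j+1}.
\end{equation}

For $t\ge0$ and $s\in\R$, we have $(t+\lambda)^{-1}\ge(t+\mu)^{-1}\ge2s-s^2(t+\mu)$. Therefore
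\[
\E\|v_{\bm j}\|_*^2\ge2s\,e_{\bm j}-s^2(q_{\bm j}+\mu e_{\bm j}).
\]
For $\bm j=\bm1_m$, choose $s=1/(\mu+\delta_m)$. For $|\bm j|=j\ge2$, choose $s=s_j\coloneqq1/(\mu+2j\theta)$. By \eqref{eq:A1} and \eqref{eq:Aj},
\begin{align*}
\sum_{|\bm j|=1}\E\|v_{\bm j}\|_*^2&\ge\sum_{m=1}^M\frac{e_{\bm1_m}}{\mu+\delta_m}-\frac{2\theta}{\mu^2}E_2,\\
\sum_{|\bm j|=j}\E\|v_{\bm j}\|_*^2&\ge s_jE_j-(j+1)\theta s_j^2E_{j+1},\qquad j\ge2.
\end{align*}
Add these inequalities. Since $\mu\ge4\theta$, we have $s_2\ge1/(2\mu)\ge2\theta/\mu^2$. For $j\ge2$, we have $(j+1)\theta s_j\le1/2$ and $s_{j+1}\ge s_j/2$. Thus each $E_j$ with $j\ge2$ has a nonnegative coefficient in the sum. By \eqref{eq:parseval},
\[
\E\|v-\bar v\|_*^2\ge\sum_{m=1}^M\frac{e_{\bm1_m}}{\mu+\delta_m}.
\]
In view of \eqref{eq:A0}, condition \eqref{eq:variance} holds for any $\gamma_m>\Gamma_m$. Apply Lemma~\ref{lem:dual}, let $\gamma_m\downarrow\Gamma_m$, and add $\Ph(\hh)$ to both sides.
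\end{proof}

\begin{remark}
Blocks with $r_m=1<n_m$ can be included in Theorem~\ref{thm:upper}. For such a block, use $q_1\le ae_1$ instead of \eqref{eq:level1}. The proof then goes through with $a_m$ in place of $a_m/(r_m-1)$ in the definition of $\theta$, and in place of the last summand $a_m/(n_m-1)$ in \eqref{eq:Gamma}.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
The first bound is \eqref{eq:oracle} with $\alpha=\ha$. Let $\mu=\max\{\lambda,4\theta\}$ and $p_m\coloneqq(r_m-1)/(n_m-1)$. Since $a_m/(n_m-1)\le p_m\theta\le p_m\mu$,
\begin{equation}\label{eq:GammaSimple}
\Gamma_m\le\frac{a_m}{r_m}(1-p_m)(1+p_m)\,\mu\le\frac{a_m}{r_m}\,\mu\le\theta\mu.
\end{equation}
Hence $\E_\calJ[\Delta(\calJ)]\le B(\theta\mu)$. In both cases $\mu=\lambda$ and $\mu=4\theta$, we have $\mu\le\lambda+2\sqrt{\theta\mu}$. The second bound thus follows from Lemma~\ref{lem:B}. The last two claims follow from $\Ph(\hh)\le\Ph(0)$ and $\Ph(\hh)\le\Ph(u)=\lambda\|u\|_\calH^2$.
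\end{proof}

The lower bounds use Proposition~\ref{prop:simplex}, which is proved independently in Section~\ref{app:examples}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $D=n$ in Example~\ref{ex:simplex}, we have $a'=a$, and every selection has $\nu_m=r_0$. Hence
\begin{equation}\label{eq:Dn}
\gamma_\calJ=\frac{n-r_0}{r_0}\,t_1(t_1+\lambda),\qquad t_1=\frac{(1-\varepsilon)a}{n-1}.
\end{equation}

(i): In block $m$, use the one-block version of the example with $(n,r_0,a)=(n_m,r_m,a_m)$ and $D=n_m$. In all other blocks, set $\varphi_i=0$ and $y_i=0$. Since $\lambda\ge4\theta$, \eqref{eq:Dn} gives $\gamma_\calJ\ge(1-\varepsilon)^2\Gamma_m$. It suffices to consider a replacement $\Gamma'\in(0,\Gamma_m)$. Choose $\varepsilon$ so small that $\gamma_\calJ>\Gamma'$. We have $\|\hh\|_{T,\lambda}^2=\Ph(0)-\Ph(\hh)=g_0\|\ha\|_2^2$. By \eqref{eq:exactgap}, every selection satisfies
\[
\Delta(\calJ)>\Big(\frac1{g_0}+\frac1{\Gamma'}\Big)^{-1}\|\ha\|_2^2=\min_{c\in\R}\big\{\|h_{c\ha}-\hh\|_{T,\lambda}^2+\Gamma'\|c\ha\|_2^2\big\}.
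\]
As $\ha$ is supported on $\calI_m$, this contradicts \eqref{eq:oracle} with $\Gamma'$ in place of $\Gamma_m$.

(ii): The upper bounds follow from \eqref{eq:new}. Let $\lambda\ge4\theta$, and take $D=n$ and $\varepsilon=r^{-1/2}$. Then $(1-\varepsilon)^2\Gamma\le\gamma_\calJ\le\Gamma\le\tau\lambda$ by \eqref{eq:Dn} and \eqref{eq:GammaSimple}. Since $t_0=\varepsilon r\tau$, we get $\gamma_\calJ/g_0\le\tau/t_0=\varepsilon$. By \eqref{eq:exactgap},
\[
C^\best\ge\frac{(1-\varepsilon)^2}{1+\varepsilon}\,\Gamma\ge(1-3\varepsilon)\Gamma.
\]
For general $\lambda$, take $D=\min\{n,2r_0\}$ and $\varepsilon\le1/2$. Then $t_1\ge\tau/8$ and $(D-r_0)/r_0\ge(n-r_0)/(n-1)$. Since $\nu_m\le r_0$, every selection satisfies
\begin{equation}\label{eq:gammaLower}
\gamma_\calJ\ge\frac{D-r_0}{r_0}\,\frac\tau8\Big(\frac\tau8+\lambda\Big)\ge\gamma_0\coloneqq\frac{n-r_0}{n-1}\,\frac{\tau(\tau+8\lambda)}{64}.
\end{equation}
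For $\varepsilon=1/2$, we have $t_0\ge a/4\ge\tau/8$, so $g_0\ge\gamma_0$ and $C^\best\ge\gamma_0/2$. Moreover, $\theta\le2\tau$ and $a/(n-1)\le\tau$. Hence $\Gamma\le\frac{n-r_0}{n-1}\,\tau(\lambda+9\tau)\le576\,\gamma_0$.

(iii): Take $D=2r_0$. Every value $t_0\in(0,a/4]$ is attained with some $\varepsilon\le1/2$, and then $\gamma_\calJ\ge\frac\tau8(\frac\tau8+\lambda)$ by \eqref{eq:gammaLower}. For $t_0=\tau/8$, this says $\gamma_\calJ\ge g_0$. Thus
\[
\Delta(\calJ)\ge\frac{t_0^2}{2(t_0+\lambda)}=\frac{\tau}{2\tau+16\lambda}\,\Ph(0).
\]
If $\lambda\le a$, we may take $t_0=(\tau+\lambda)/8$. Then $t_0+\lambda\le9t_0$ and $\gamma_\calJ\ge\tau t_0/8$. Since $\tau\le8t_0$ and $\|u\|_\calH=1$,
\[
\Delta(\calJ)\ge\frac{t_0}9\Big(1+\frac{72\,t_0}\tau\Big)^{-1}\ge\frac\tau{720}\,\|u\|_\calH^2.\qedhere
\]
\end{proof}

For the upper bounds in Theorem~\ref{thm:exact}, we first allow subsets of random size.

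\begin{lemma}\label{lem:randomsize}
Let $0<p<1$ and $\sigma>0$ be such that $\|\varphi_i\|_\calH^2\le p\sigma$ for all $i\in\calI$. Set $\gamma^\bullet\coloneqq\sigma^2\Psi^\bullet(\lambda/\sigma)$.
\begin{enumerate}
\item[(i)] If $S$ contains each $i\in\calI$ independently with probability $p$, then $\E[\Delta(S)]\le B(\gamma^\unif)$.
\item[(ii)] There is a random set $S\subseteq\calI$ with $\E[\Delta(S)]=B(\gamma^\best)$, such that the events $\{i\in S\}$ have probability at most $p$ and are pairwise nonpositively correlated.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Write $\gamma=\gamma^\unif$. By definition, $1+t(t+\lambda)/\gamma\le e^{t/\sigma}$ for all $t\ge0$. For $0\le s\le1/\gamma$, set
\[
W_s\coloneqq(T+\lambda)^{-1}+sT,\qquad\Lambda_i(s)\coloneqq\int_0^s(\varphi_i,W_{s'}^{-1}\varphi_i)_\calH\,ds'.
\]
Each $\varphi_i$ lies in the range of $T$. For an eigenvalue $t>0$ of $T$,
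\[
\int_0^{1/\gamma}\frac{ds}{(t+\lambda)^{-1}+st}=\frac1t\log\Big(1+\frac{t(t+\lambda)}\gamma\Big)\le\frac1\sigma.
\]
Hence $\Lambda_i(s)\le p$. The weights $\omega_i(s)\coloneqq(e^{-\Lambda_i(s)}-1+p)/p$ are thus nonnegative. With $\zeta\coloneqq(1-p)/p$, they satisfy
\[
\omega_i(0)=1,\qquad\omega_i'=-(\zeta+\omega_i)\,(\varphi_i,W_s^{-1}\varphi_i)_\calH.
\]
Let $v$ be admissible. Expand it in the orthonormal Walsh basis as $v=\sum_{A\subseteq\calI}v_A\prod_{i\in A}\chi_i$, where $\chi_i\coloneqq(\mathbf1_{\{i\in S\}}-p)/\sqrt{p(1-p)}$ and $v_\emptyset=\bar v$. On the event $\{i\in S\}$, we have $\chi_i=\sqrt\zeta$ and $(v,\varphi_i)_\calH=0$. Comparing coefficients in the remaining variables gives
\[
(v_A,\varphi_i)_\calH=-\sqrt\zeta\,(v_{A+i},\varphi_i)_\calH\qquad\text{for }i\notin A,
\]
where $A+i\coloneqq A\cup\{i\}$. Let $\omega_A\coloneqq\prod_{i\in A}\omega_i$ and $F(s)\coloneqq\sum_A\omega_A(s)\,(v_A,W_sv_A)_\calH$. Then
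\begin{align*}
F'(s)&=\sum_i\sum_{A\not\ni i}\omega_A\Big[\omega_i'\,(v_{A+i},W_sv_{A+i})_\calH+(v_A,\varphi_i)_\calH^2+\omega_i\,(v_{A+i},\varphi_i)_\calH^2\Big]\\
&=\sum_i\sum_{A\not\ni i}\omega_A\,(\zeta+\omega_i)\Big[(v_{A+i},\varphi_i)_\calH^2-(\varphi_i,W_s^{-1}\varphi_i)_\calH\,(v_{A+i},W_sv_{A+i})_\calH\Big].
\end{align*}
This is nonpositive by the Cauchy--Schwarz inequality. Therefore
\[
\E\|v\|_*^2=F(0)\ge F(1/\gamma)\ge\|\bar v\|_*^2+(\bar v,T\bar v)_\calH/\gamma.
\]
This is \eqref{eq:variance} with all $\gamma_m=\gamma$, and Lemma~\ref{lem:dual} applies.

(ii): Write $\gamma=\gamma^\best$. Draw $S$ with probability proportional to the principal minor $\det(G_{SS}/\gamma)$. By \cite[Theorem~2.2]{KT}, $\Pb[A\subseteq S]=\det H_{AA}$ for all $A\subseteq\calI$, where $H\coloneqq G(G+\gamma)^{-1}$. The covariance of two distinct inclusion events is thus $-H_{ii'}^2\le0$. By definition, $\gamma\ge(\sigma-t)(t+\lambda)$ for all $t\ge0$, so that
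\[
\frac{t(t+\lambda)}{t(t+\lambda)+\gamma}\le\frac t\sigma.
\]
Hence $K/\sigma-H$ is positive semidefinite, and $\Pb[i\in S]=H_{ii}\le K_{ii}/\sigma\le p$.

The value of $\E[\Delta(S)]$ follows from the expected-projection formula in \cite{DKM}. We recall the argument. Work in $\calH_\calI$ with the inner product of $\|\cdot\|_{T,\lambda}$, in which the $\varphi_i$ have Gram matrix $G$. For any finite family $(z_i)$, the Gram determinants of all its subfamilies sum to $\det(1+\sum_iz_i\otimes z_i)$. For $z_i=\varphi_i/\sqrt\gamma$, the operator $\sum_iz_i\otimes z_i$ is $\Sigma\coloneqq T(T+\lambda)/\gamma$. By \eqref{eq:gap}, $\det(G_{SS}/\gamma)\,\Delta(S)$ is the Gram determinant of $(z_i)_{i\in S}$ together with $\hh$. Thus
\[
\E[\Delta(S)]=\frac{\det(1+\Sigma+\hh\otimes\hh)}{\det(1+\Sigma)}-1=\big(\hh,(T+\lambda)(1+\Sigma)^{-1}\hh\big)_\calH=\gamma\,\ha^\top G(G+\gamma)^{-1}\ha.
\]
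By Lemma~\ref{lem:B}, this equals $B(\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Upper bounds.} Let $\eta\coloneqq r_0^{-1/3}$, and assume that $M\eta<1$. Set $p\coloneqq(1-\eta)r_0/n$ and $\sigma\coloneqq\tau/(1-\eta)$, so that $p\sigma=a/n$. Let $S$ be either of the random sets in Lemma~\ref{lem:randomsize}. Each $|S\cap\calI_m|$ has mean at most $(1-\eta)r_0$ and variance at most $r_0$. By Chebyshev's inequality, the event
\[
\calE\coloneqq\{|S\cap\calI_m|\le r_0\text{ for all }m\}
\]
has probability at least $1-M/(\eta^2r_0)=1-M\eta$. On $\calE$, complete $S$ uniformly at random to a selection. This does not increase the gap. In case (i) of the lemma, the law of this selection given $\calE$ is invariant under permutations within each block, so it is uniform. In both cases,
\[
\E[\Delta(S)\mid\calE]\le\frac{B(\gamma^\bullet)}{1-M\eta}\le\frac{B\big(\tau^2\Psi^\bullet(\ell)\big)}{(1-M\eta)(1-\eta)^2},
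\]
because $\gamma^\bullet\le(1-\eta)^{-2}\tau^2\Psi^\bullet(\ell)$. The left-hand side is at least $\E_\calJ[\Delta(\calJ)]$ in case (i), and at least $\min_\calJ\Delta(\calJ)$ in case (ii). Lemma~\ref{lem:B} now gives all four upper bounds, uniformly in $\lambda$.

\emph{Lower bounds.} By passing to subsequences, it suffices to treat sequences of parameters along which $\ell$ converges to some $\ell_\infty\in[0,\infty]$. We use Example~\ref{ex:simplex} and specify $\varepsilon$ through $t_0=M\varepsilon a'$. All choices below satisfy $t_0=O(\tau\sqrt{r_0})$, so that $\varepsilon\to0$.

Suppose first that $\ell_\infty=\infty$. Take $D=n$ and $t_0=\tau\min\{\ell,r_0\}^{1/2}$. Then $t_0/\tau\to\infty$ and $t_0/\lambda\to0$. By \eqref{eq:Dn}, all selections have $\gamma_\calJ\sim\tau\lambda$. Thus \eqref{eq:exactgap} gives $\lambda^2\Delta(\calJ)/R_N^2\sim\tau^2\ell$ and $\Delta(\calJ)/\Ph(\hh)\sim1/\ell$. These are the claimed values, since $\Psi^\bullet(\ell)=\ell$ for $\ell\ge2$, as shown below.

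Now let $\ell_\infty<\infty$. Fix $z>0$ and take $D=\lceil r_0/z\rceil$. Then $D\to\infty$ and $n/D\to\infty$. Hence $a'\to a$, $br_0/n\to z$, and $t_1/\tau\to z$. A uniform selection misses $s\in\{1,2\}$ given clusters of a block with probability
\[
\prod_{i=0}^{r_0-1}\Big(1-\frac{sb}{n-i}\Big)\longrightarrow e^{-sz}.
\]
So $\nu_m/D$ has mean tending to $1-e^{-z}$ and variance tending to zero. By \eqref{eq:gammaJ},
\[
\frac{\gamma_\calJ}{\tau^2}\longrightarrow\psi^\unif\coloneqq\frac{z(z+\ell_\infty)}{e^z-1}\qquad\text{in probability}.
\]
For the best selection, take $z<1$ and use $\nu_m\le r_0$. This gives
\[
\min_\calJ\frac{\gamma_\calJ}{\tau^2}\ge\frac{D-r_0}{r_0}\,\frac{t_1(t_1+\lambda)}{\tau^2}\longrightarrow\psi^\best\coloneqq(1-z)(z+\ell_\infty).
\]
We insert these limits into \eqref{eq:exactgap}, using Fatou's lemma in the uniform case. For the ratio with $R_N^2$, choose $t_0=\tau\sqrt{r_0}$, so that $g_0/\tau^2\to\infty$. For the ratio with $\Ph(\hh)$, choose $t_0=\tau\sqrt{\psi^\bullet}$. We obtain
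\[
\liminf\frac{C^\bullet}{\tau^2}\ge\psi^\bullet,\qquad\liminf\ell\rho^\bullet\ge\frac{\psi^\bullet}{\ell_\infty+2\sqrt{\psi^\bullet}}.
\]
Both bounds are continuous and increasing in $\psi^\bullet$, whose supremum over $z$ is $\Psi^\bullet(\ell_\infty)$. Since $\Psi^\bullet$ is continuous and positive, the lower bounds follow.

\emph{The threshold.} For $z>0$, we have
\[
1-\frac z2\le\frac z{e^z-1}\le\frac1{1+z/2}.
\]
If $\ell\ge2$, the upper estimate gives $\Psi^\unif(\ell)\le\ell$, and letting $z\downarrow0$ gives equality. If $\ell<2$, the lower estimate at $z=1-\ell/2$ gives $\Psi^\unif(\ell)\ge(2+\ell)^2/8$. This exceeds $\ell$ for $\ell<2$, and it exceeds $(1+\ell)^2/4$ for $\ell\le1$. Hence it exceeds $\Psi^\best(\ell)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:simplex}]
The vertices of each simplex sum to zero, and $\sum_cu_{m,c}\otimes u_{m,c}$ is $D/(D-1)$ times the projection onto their span. Hence $Tu=t_0u$ and $Tu_{m,c}=t_1u_{m,c}$. Since $\Ph(h)=(h-u,T(h-u))_\calH+\lambda\|h\|_\calH^2$, the first four formulas follow.

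Every element of $\calH_\calJ$ has the form
\[
h=\sum_{m,c}\beta_{m,c}\Big(u+\sqrt{\frac{1-\varepsilon}\varepsilon}\,u_{m,c}\Big),
\]
with arbitrary coefficients $\beta_{m,c}$ on the clusters that $\calJ$ meets, and zero coefficients on the others. Let $\beta_m\coloneqq\sum_c\beta_{m,c}$. If $\nu_m\ge1$, then
\[
\Big\|\sum_c\beta_{m,c}u_{m,c}\Big\|_\calH^2=\frac{D\sum_c\beta_{m,c}^2-\beta_m^2}{D-1}\ge\frac{D-\nu_m}{\nu_m(D-1)}\,\beta_m^2,
\]
with equality when the $\nu_m$ free coefficients are equal. We have $(1-\varepsilon)/(\varepsilon(D-1))=Mt_1/t_0$. With sums running over the blocks with $\nu_m\ge1$, we get
\begin{align*}
\min_{h\in\calH_\calJ}\|h-u\|_{T,\lambda}^2
&=\min_{(\beta_m)}\Big\{(t_0+\lambda)\Big(1-\sum_m\beta_m\Big)^2+\frac{Mt_1(t_1+\lambda)}{t_0}\sum_m\frac{D-\nu_m}{\nu_m}\,\beta_m^2\Big\}\\
&=\Big(\frac1{t_0+\lambda}+\frac{t_0}{\gamma_\calJ}\Big)^{-1}.
\end{align*}
The last step uses that the minimum of $\sum_jd_jx_j^2$ subject to $\sum_jx_j=1$ is $(\sum_j1/d_j)^{-1}$, for any $d_j\ge0$. Multiplying by $t_0^2/(t_0+\lambda)^2$ gives the formula for $\Delta(\calJ)$. The other two identities in \eqref{eq:exactgap} follow by division.
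\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AM} A.~El Alaoui and M.~W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. In \emph{Advances in Neural Information Processing Systems 28}, 2015. arXiv:1411.0306.

\bibitem{Bach} F.~Bach. Sharp analysis of low-rank kernel matrix approximations. In \emph{Conference on Learning Theory}, 2013. arXiv:1208.2015.

\bibitem{DDMR} A.~Della Vecchia, E.~De Vito, J.~Mourtada, and L.~Rosasco. The Nystr\"om method for convex loss functions. arXiv:2006.10016.

\bibitem{DKM} M.~Derezi\'nski, R.~Khanna, and M.~W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method. In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\bibitem{EW} E.~N. Epperly and R.~J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

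\bibitem{FTD} D.~Filipovic and V.~Tissot-Daguette. A kernel framework for linear operator equations. arXiv:2611.31626, 2026.

\bibitem{Filmus} Y.~Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. \emph{Electronic Journal of Combinatorics}, 23(1), 2016. arXiv:1406.0142.

\bibitem{KT} A.~Kulesza and B.~Taskar. Determinantal point processes for machine learning. \emph{Foundations and Trends in Machine Learning}, 5(2--3):123--286, 2012.

\bibitem{LS} R.~Lyons and J.~E. Steif. Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination. \emph{Duke Mathematical Journal}, 120(3):515--575, 2003.

\bibitem{MR} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

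\bibitem{RCR} A.~Rudi, R.~Camoriano, and L.~Rosasco. Less is more: Nystr\"om computational regularization. In \emph{Advances in Neural Information Processing Systems 28}, 2015. arXiv:1507.04717.

\bibitem{Tinarrage} R.~Tinarrage. Sharp approximate Carath\'eodory theorem and application to iterated Delaunay refinement. arXiv:2606.25854, 2026.

\bibitem{WW} C.~Wang and Y.~Wang. Random projections for spectral algorithms: optimal rates in Sobolev norms. arXiv:2610.30948, 2026.

\bibitem{Zhang} T.~Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Computation}, 15(6):1397--1437, 2003.

\end{thebibliography}

\end{document}
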